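# Sharp rank bounds for entrywise accurate solutions of large-scale M-matrix algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank needed to represent, entry by entry, the minimal nonnegative solution $X$ of an M-matrix algebraic Riccati equation (MARE) whose coefficients $B$ and $C$ have nonnegative factors with $p$ and $q$ columns. Suppose that $A$ and $D$ have been diagonally scaled, as is always possible, to have positive definite symmetric parts. Let $\kappa$ measure their stiffness, let $\gamma\in[1,\sqrt\kappa]$ be the slope of a sector containing their numerical ranges, and put
$$\rho=\gamma\sqrt{\log(1/\varepsilon)\log(1/\tau)}\,\log(e\kappa/\gamma^2).$$
For $\tau\le\varepsilon\le\min\{1/e,1/\rho\}$, we prove that nonnegative factors with $O((p+q)\rho)$ columns reproduce every entry $X_{ij}$ within $\varepsilon X_{ij}+\tau\|X\|_F$. This bound does not depend on the dimensions and holds in the critical case. Conversely, if $\kappa\ge8\gamma^2$, $\varepsilon\le10^{-2}$ and $\tau\le\min\{\varepsilon,(p\rho)^{-10}\}$, some MARE with bidiagonal $A$ and $D$ and $q=1$ requires rank $\Omega(p\rho)$, even with factors of arbitrary sign. We also give a cancellation-free truncation that brings a sufficiently accurate doubling iterate down to the rank of the upper bound.

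## 1 Introduction

Our subject is the M-matrix algebraic Riccati equation (MARE)
$$XCX-XD-AX+B=0,\qquad W=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},\tag{1.1}$$
with $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$, and $W$ an M-matrix that is either nonsingular or singular and irreducible. We write $X$ for its minimal nonnegative solution [9]. Throughout, $B=B_lB_r^{\mathsf T}$ and $C=C_lC_r^{\mathsf T}$, where the factors are nonnegative and have $p$ and $q$ columns, respectively.

In applications the entries of $X$ are often probabilities of very different sizes, and the small ones matter. Xue, Xu and Li [19] developed the entrywise perturbation theory. Nguyen and Poloni [17] and Xue and Li [18] gave doubling algorithms free of cancellation; see [13] for recent software. These methods store dense matrices. Large problems are solved in factored form, by truncated doubling [14] or by RADI-type iterations [11], with the error controlled in norm.

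The decoupled algorithm dADDA of Guo, Chu and Liang [10] combines the two aims by keeping its iterates $H_k$ as products of nonnegative matrices. Its factors, however, have $2^kp$ columns. The number $2^k$ required grows in proportion to the stiffness, even for diagonal $A=D$ and $C=0$. In the critical case the convergence is linear with rate $1/2$ [6], so $2^k$ grows like the reciprocal of the tolerance. This raises the question of how many columns entrywise accuracy actually needs.

Given a relative tolerance $\varepsilon$ and an absolute tolerance $\tau\le\varepsilon$, we seek $\widetilde X$ of low rank with
$$|X_{ij}-\widetilde X_{ij}|\le\varepsilon X_{ij}+\tau\|X\|_F\quad\text{for all }i,j.\tag{1.2}$$
One may think of $\varepsilon$ as the unit roundoff and $\tau$ as the underflow threshold. By decreasing $\tau$ further one obtains relative accuracy in all positive entries.

The known rank bounds are normwise. They rest on Zolotarev numbers [1, 16] or on exponential sums [5, 8]. For symmetric $A$ and $D$ with stiffness ratio $\kappa$, they give (1.2) with rank $O((p+q)\log(1/\tau)\log(e\kappa))$, by computing all entries to the absolute accuracy $\tau\|X\|_F$. When the entries of $X$ decay exponentially, $\log(1/\tau)$ must be proportional to the dimension, and this bound says nothing. Exponential sums with small relative error [3] avoid the difficulty for diagonal $A$ and $D$. For other coefficients, relative accuracy on the spectrum does not imply relative accuracy in the entries.

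In this paper we show that the rank is governed by
$$\rho=\gamma\sqrt{\ell L}\,\log\frac{e\kappa}{\gamma^2},\qquad \ell=\log\frac1\varepsilon,\quad L=\log\frac1\tau.\tag{1.3}$$
The parameters $\kappa$ and $\gamma\in[1,\sqrt\kappa]$ are defined in Section 2.1 and depend only on $A$ and $D$. They are finite for every MARE after a diagonal scaling, and (1.2) refers to the scaled equation. We prove two bounds.

1. If $\tau\le\varepsilon\le\min\{1/e,1/\rho\}$, then (1.2) is attained by nonnegative factors with at most $260(p+q)\rho$ columns (Theorem 2.3).
2. If $\kappa\ge8\gamma^2$, $\varepsilon\le10^{-2}$ and $\tau\le\min\{\varepsilon,(p\rho)^{-10}\}$, then for some MARE with $q=1$ every real matrix satisfying (1.2) has rank at least $p\rho/400$ (Theorem 3.1).

Where both apply and $q\le p$, the worst-case rank is therefore $\Theta(p\rho)$, and requiring nonnegative factors changes it by at most a constant factor. For symmetric coefficients $\gamma=1$, so the factor $L$ in the normwise bound is replaced by the geometric mean $\sqrt{\ell L}$. For arbitrary coefficients one may take $\gamma=\sqrt\kappa$, which gives $\rho=\sqrt{\kappa\ell L}$.

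The main tool is an entrywise estimate for the exponential of an M-matrix at complex times. It is modelled on the theorem of Liskevich and Perelmuter [15], who, extending work of Bakry, showed that symmetric sub-Markovian semigroups are contractive on $L^s$ in a sector of angle of order $s^{-1/2}$. Their proof reduces the problem to a scalar inequality (see also [12]), and so does ours. Nonsymmetric elliptic operators are treated in [7]. We prove a version for nonsymmetric M-matrices and apply it with the solution $X$ itself as the weight.

Section 2.1 fixes the parameters, and Section 2.2 contains the estimate just described. The upper bound is proved in Section 2.3 and turned into a truncation algorithm in Section 2.4. The lower bound occupies Section 3, and Section 4 concludes.

### Notations

Inequalities and absolute values of vectors and matrices are entrywise. A Z-matrix is a real matrix with nonpositive off-diagonal entries. We write $\mathbf 1$ for a vector or matrix of ones, $e_j$ for a coordinate vector, $y^*$ for the conjugate transpose and $\mathrm i$ for the imaginary unit. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural.

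## 2 Low-rank approximation with high accuracy

### 2.1 Stiffness and sector of the coefficients

Let $0<a\le b$ and $\gamma\ge1$. We say that a Z-matrix $M$ is of *type* $(a,b,\gamma)$ if
$$M_{ii}\le b,\qquad \operatorname{Re}y^*My\ge a\|y\|^2,\qquad |\operatorname{Im}y^*My|\le\gamma\operatorname{Re}y^*My\tag{2.1}$$
for all $i$ and all complex vectors $y$. We put $\kappa=b/a$. Such a matrix is a nonsingular M-matrix, with $e^{-tM}\ge0$ and $\|e^{-tM}\|\le e^{-at}$ for $t\ge0$. A symmetric M-matrix with spectrum in $[a,b]$ is of type $(a,b,1)$.

The first two conditions in (2.1) imply the third with $\gamma=\sqrt\kappa$. Indeed $bI-M\ge0$, so for a unit vector $y$,
$$|b-y^*My|\le|y|^{\mathsf T}(bI-M)|y|\le b-a.$$
This disk lies in the sector of slope $(\kappa-1)/\sqrt{2\kappa-1}\le\sqrt\kappa$. We therefore always take $1\le\gamma\le\sqrt\kappa$.

In (1.1), $A$ and $D$ are nonsingular M-matrices even when $W$ is singular. Every nonsingular M-matrix is similar, through a positive diagonal matrix, to one with positive definite symmetric part [2, Chapter 6]. Hence every MARE can be scaled so that $A$ and $D$ have a common type. The scaling multiplies the rows and columns of $X$ by positive numbers. It preserves ranks, signs and relative errors, and affects only the meaning of $\tau$ in (1.2).

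### 2.2 Entrywise bounds in complex time

We begin with a scalar inequality.

**Lemma 2.1.** *Let $k\ge1$ be an integer and let $\delta$ be real with $|\delta|\le1/8$. For all $r\ge0$ and real $\phi$,*
$$k^2\operatorname{Re}\Big[\Big(1+\frac{\mathrm i\delta}k\Big)(1-re^{\mathrm i\phi})\Big]\ge\frac78(1-r^{k^2})+\operatorname{Re}\Big[\Big(\frac18+\mathrm i\delta\Big)(1-r^{k^2}e^{\mathrm ik\phi})\Big].$$

*Proof.* Put
$$w=\cos\phi-\frac\delta k\sin\phi,\qquad g=\frac78+\frac18\cos k\phi-\delta\sin k\phi\ge\frac58.$$
The claim reads $k^2-1+r^{k^2}g\ge k^2rw$, which is clear if $w\le0$. If $w>0$, the arithmetic–geometric mean inequality reduces it to $g\ge w^{k^2}$.

Let $E=k^2(1-\cos\phi)$ and $v=k^2(1-w)=E+\delta k\sin\phi$. Then $w^{k^2}\le e^{-v}$. Since $k^2\sin^2\phi\le2E$, we also have $|v-E|\le0.18\sqrt E$. If $E\ge1$, then $v\ge0.82$ and $e^{-v}<1/2<g$.

Suppose that $E<1$. Then $v\ge-0.01$ and $v^2\le1.18^2E$, so Taylor's theorem gives
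$$e^{-v}\le1-v+\tfrac12e^{0.01}v^2\le1-v+\tfrac34E.$$
From $|e^{\mathrm ij\phi}-1|\le j|e^{\mathrm i\phi}-1|$ we obtain $1-\cos k\phi\le E$ and
$$|\sin k\phi-k\sin\phi|\le\Big|(e^{\mathrm i\phi}-1)\sum_{j=0}^{k-1}(e^{\mathrm ij\phi}-1)\Big|\le E.$$
Hence $g\ge1-E/8-\delta k\sin\phi-E/8=1-v+\frac34E\ge e^{-v}$. ∎

**Theorem 2.1.** *Let $M$ be of type $(a,b,\gamma)$, and let $h\ge0$ satisfy $Mh\ge0$.*

(i) *For every complex $z$, we have $|e^{-zM}h|\le e^{b(|z|-\operatorname{Re}z)}h$.*

(ii) *If $k\ge1$ is an integer and $|\operatorname{Im}z|\le\operatorname{Re}z/(8\gamma k)$, then*
$$|(e^{-zM}h)_i|\le h_i^{1-1/k^2}\|h\|^{1/k^2}\quad\text{for all }i.$$

*Proof.* (i) For $t\ge0$, the derivative of $e^{-tM}h$ is $-e^{-tM}Mh\le0$, so $e^{-tM}h\le h$. As $bI-M\ge0$,
$$|e^{-zM}h|\le e^{-b\operatorname{Re}z}e^{|z|(bI-M)}h\le e^{b(|z|-\operatorname{Re}z)}h.$$

(ii) Replacing $h$ by $h+\eta M^{-1}\mathbf 1$ and letting $\eta\downarrow0$, we may assume that $h>0$. Write $z=t(1+\mathrm i\delta/k)$ with $t\ge0$ and $|\delta|\le1/(8\gamma)$. Keeping $\delta$ fixed, define
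$$\zeta_i(t)=\frac{(e^{-zM}h)_i}{h_i},\qquad \mathcal E(t)=\sum_ih_i^2|\zeta_i(t)|^{2k^2}.$$
We show that $\mathcal E$ does not increase.

Put $d_i=h_i(Mh)_i\ge0$ and $c_{ij}=-h_iM_{ij}h_j\ge0$ for $j\ne i$. Every vector $v$ satisfies
$$\sum_jh_iM_{ij}h_jv_j=d_iv_i+\sum_{j\ne i}c_{ij}(v_i-v_j).\tag{2.2}$$
In the sums below, $i$ runs over the indices with $\zeta_i\ne0$, and we write $\zeta_j/\zeta_i=r_{ij}e^{\mathrm i\phi_{ij}}$. Differentiating and using (2.2) with $v=\zeta$, we get
$$-\frac12\mathcal E'=\sum_i|\zeta_i|^{2k^2}\Big\{k^2d_i+\sum_{j\ne i}c_{ij}\,k^2\operatorname{Re}\Big[\Big(1+\frac{\mathrm i\delta}k\Big)(1-r_{ij}e^{\mathrm i\phi_{ij}})\Big]\Big\}.$$

Now let $y_j=h_j|\zeta_j|^{k^2-k}\zeta_j^k$ for all $j$. Thus the modulus of $\zeta_j$ is raised to the power $k^2$, while its argument is multiplied only by $k$. By (2.2),
$$y^*My=\sum_i|\zeta_i|^{2k^2}\Big\{d_i+\sum_{j\ne i}c_{ij}\big(1-r_{ij}^{k^2}e^{\mathrm ik\phi_{ij}}\big)\Big\}.$$
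The same formula without the factors $e^{\mathrm ik\phi_{ij}}$ gives $|y|^{\mathsf T}M|y|$. Apply Lemma 2.1 to each pair $(i,j)$ and use $k^2d_i\ge d_i$. This yields
$$-\frac12\mathcal E'\ge\frac78|y|^{\mathsf T}M|y|+\frac18\operatorname{Re}y^*My-\delta\operatorname{Im}y^*My.$$
The right-hand side is nonnegative by (2.1), since $|\delta|\gamma\le1/8$. Hence $h_i^2|\zeta_i(t)|^{2k^2}\le\mathcal E(0)=\|h\|^2$, which is the assertion. ∎

**Remark 2.1.** In (ii) the exponent $1/k^2$ is quadratic in the opening of the sector. Interpolating between the entrywise bound on the real axis and the normwise bound in a sector gives only an exponent of order $1/k$. The square root in (1.3) comes from this difference.

### 2.3 Exponential sums and the rank bound

As in [5, 8], we discretize $M^{-1}=\int_0^\infty e^{-tM}dt$. By the next theorem, a single short quadrature rule is entrywise accurate for all matrices of a given type.

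**Theorem 2.2.** *Let $0<\tau\le\varepsilon\le\min\{1/e,1/\rho\}$. There are $J\le260\rho$ nodes $t_j\in(0,2L/a)$ and weights $w_j>0$ with $\sum_jw_j=2L/a$, depending only on $a,b,\gamma,\varepsilon,\tau$, with the following property. For every $M$ of type $(a,b,\gamma)$, of any order, and every $f\ge0$, the vector $x=M^{-1}f$ satisfies*
$$\Big|x-\sum_{j=1}^Jw_je^{-t_jM}f\Big|\le\varepsilon x+\tau\|x\|\mathbf 1.$$

*Proof.* We first construct the rule. Put
$$k=\big\lceil\sqrt{L/\ell}\,\big\rceil\le2\sqrt{L/\ell},\qquad S=\sqrt{2L/a},\qquad r(c)=\max\Big\{\sqrt{\frac{\ell}{2b}},\ \frac c{18\gamma k}\Big\}.$$
Divide $[0,S]$ into panels by $s_0=0$ and $s_{j+1}=\min\{S,s_j+r(s_j)/2\}$. On each panel use the Gauss–Legendre rule with $\nu=\lceil6\ell\rceil\le7\ell$ points. If $\sigma_j$ and $\omega_j$ are all the resulting nodes and weights, set
$$t_j=\sigma_j^2,\qquad w_j=2\sigma_j\omega_j.\tag{2.3}$$
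Exactness for linear functions gives $\sum_jw_j=S^2$.

To count the panels, let $s_*=\gamma\sqrt{2L/b}$, so that $S/s_*=\sqrt\kappa/\gamma\ge1$. At most $1+4\gamma\sqrt{L/\ell}$ panels start in $[0,s_*)$. Beyond $s_*$, consecutive starting points have ratio at least $1+1/(36\gamma k)$, so at most $1+37\gamma k\log(S/s_*)$ panels remain. The total is at most $37\rho/\ell$, and hence $J\le260\rho$.

We turn to the error. Fix $i$, and put
$$\Psi(s)=(e^{-s^2M}x)_i,\qquad \mu=x_i+\tau\|x\|.$$
Then $-\Psi'(s)=2s(e^{-s^2M}f)_i$. The $i$th entry of $\sum_jw_je^{-t_jM}f$ is therefore the composite Gauss approximation of
$$-\int_0^S\Psi'(s)\,ds=x_i-\Psi(S),\qquad\text{where }|\Psi(S)|\le\tau^2\|x\|.$$
We claim that, for every $c>0$,
$$|\Psi(s)|\le\mu/\varepsilon\quad\text{on the disk }|s-c|\le r(c).\tag{2.4}$$
If $r(c)=\sqrt{\ell/(2b)}$, then $|s^2|-\operatorname{Re}s^2=2(\operatorname{Im}s)^2\le\ell/b$, and (2.4) follows from Theorem 2.1(i). Otherwise $|\sin\arg s|\le\eta:=1/(18\gamma k)$, so
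$$|\tan\arg s^2|\le\frac{2\eta}{1-2\eta^2}\le\frac1{8\gamma k}.$$
Theorem 2.1(ii) then gives $|\Psi(s)|\le\mu\tau^{-1/k^2}\le\mu/\varepsilon$. This proves (2.4).

Consider a panel with midpoint $c$ and half-length $d$. As $r$ is nondecreasing, $4d\le r(c)$. By (2.4), the $j$th Taylor coefficient of $\Psi$ at $c$ has modulus at most $(\mu/\varepsilon)(4d)^{-j}$. The Gauss rule integrates the derivatives of the terms with $j\le2\nu$ exactly, and its weights are positive with sum $2d$. Its error on this panel is thus at most
$$\frac{4\mu}\varepsilon\sum_{j>2\nu}j\,4^{-j}\le\frac{4\mu}\varepsilon\,4^{-\nu}.$$
There are at most $37\rho\le37/\varepsilon$ panels. Also $4^{-\nu}\le\varepsilon^8$ and $148<e^5\le\varepsilon^{-5}$. The panel errors therefore sum to at most $\varepsilon\mu$. Finally, $\varepsilon\mu+\tau^2\|x\|\le\varepsilon x_i+\tau\|x\|$. ∎

The condition $\varepsilon\le1/\rho$ was used only to sum over the panels. Without it, the choice $\nu=\lceil6\ell+\log\rho\rceil$ gives the same accuracy with $J=O(\rho(1+\ell^{-1}\log\rho))$.

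We now apply the rule to the MARE.

**Theorem 2.3 (upper bound).** *Let $A$ and $D$ in (1.1) be of type $(a,b,\gamma)$, and let $0<\tau\le\varepsilon\le\min\{1/e,1/\rho\}$. There are nonnegative matrices $U$ and $V$ with at most $260(p+q)\rho$ columns such that $\widetilde X=UV^{\mathsf T}$ satisfies (1.2).*

*Proof.* Write (1.1) as
$$AX+XD=PQ^{\mathsf T},\qquad P=[B_l,\ XC_l]\ge0,\quad Q=[B_r,\ X^{\mathsf T}C_r]\ge0.\tag{2.5}$$
The matrix $M=I\otimes A+D^{\mathsf T}\otimes I$ is of type $(2a,2b,\gamma)$, which leaves $\kappa$ and $\rho$ unchanged. Apply Theorem 2.2 with $f=\operatorname{vec}(PQ^{\mathsf T})$ and $x=\operatorname{vec}X$. Since $e^{-tM}f=\operatorname{vec}(e^{-tA}PQ^{\mathsf T}e^{-tD})$, the required factors are
$$U=[w_1e^{-t_1A}P,\dots,w_Je^{-t_JA}P],\qquad V=[e^{-t_1D^{\mathsf T}}Q,\dots,e^{-t_JD^{\mathsf T}}Q].\qquad∎$$

The matrices $A-XC$ and $D-CX$, which are singular in the critical case, do not enter the proof.

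**Remark 2.2.** Let $x_{\min}$ be the smallest positive entry of $X$. If in addition $\tau\le\varepsilon x_{\min}/\|X\|_F$, then $|X-UV^{\mathsf T}|\le2\varepsilon X$. Zero entries are reproduced exactly, because their nonnegative integrands vanish identically. Moreover, as $U,V\ge0$, relative errors of size $\varepsilon$ in the factors change each entry of the product by a relative amount of at most $2\varepsilon+\varepsilon^2$. The factors can thus be stored with $O(\ell)$ significant digits, however small $\tau$ is.

**Remark 2.3.** Suppose that $A=A_0-A_lA_r^{\mathsf T}$ and $D=D_0-D_lD_r^{\mathsf T}$, with nonnegative factors having $p'$ and $q'$ columns. Moving $A_lA_r^{\mathsf T}X$ and $XD_lD_r^{\mathsf T}$ to the right of (2.5) gives Theorem 2.3 with the type of $A_0$ and $D_0$, and with $p+q+p'+q'$ in place of $p+q$. Theorem 2.2 also applies to the Kronecker sum of $d$ matrices of a common type. For a nonnegative right-hand side of tensor rank one, it gives an entrywise accurate solution of nonnegative tensor rank at most $260\rho$, independently of $d$.

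### 2.4 Algorithm for the truncation

The factors in Theorem 2.3 depend on $X$ only through $XC_l$ and $X^{\mathsf T}C_r$. These can be taken from an accurate approximation $H\ge0$ of any rank, such as a dADDA iterate. For the exponentials we use uniformization, the standard cancellation-free expansion (see [20]). With $\widehat A=I-A/(2b)\ge0$, it reads
$$e^{-tA}=\sum_{l\ge0}\pi_l(2bt)\widehat A^{\,l},\qquad \pi_l(\lambda)=e^{-\lambda}\lambda^l/l!,$$
and likewise for $\widehat D=I-D/(2b)$.

**Algorithm 1** (nonnegative truncation)

**Input:** $A,D$ of type $(a,b,\gamma)$, the factors of $B$ and $C$, a matrix $H\ge0$, and $\varepsilon,\tau$.

**Output:** nonnegative factors $U$ and $V$.

1. Form the rule (2.3) for the type $(2a,2b,\gamma)$.
2. Set $P=[B_l,HC_l]$, $Q=[B_r,H^{\mathsf T}C_r]$, and $U_j=0$, $V_j=0$ for $j=1,\dots,J$.
3. For $l=0,1,\dots,\lceil8\kappa L\rceil$:
   - for each $j$, add $w_j\pi_l(2bt_j)P$ to $U_j$ and $\pi_l(2bt_j)Q$ to $V_j$;
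   - replace $P$ by $\widehat AP$ and $Q$ by $\widehat D^{\mathsf T}Q$.
4. Return $U=[U_1,\dots,U_J]$ and $V=[V_1,\dots,V_J]$.

**Theorem 2.4.** *Under the assumptions of Theorem 2.3, suppose that*
$$|HCH-XCX|\le\varepsilon(B+XCX)+\Xi\tag{2.6}$$
*for some $\Xi\ge0$ with $\|\Xi\|_F\le2a\tau\|X\|_F$. In exact arithmetic, Algorithm 1 returns nonnegative factors with at most $260(p+q)\rho$ columns and*
$$|X-UV^{\mathsf T}|\le3\varepsilon X+6\tau\|X\|_F\mathbf 1.$$

*Proof.* Let $R=B+HCH$, and let $X'\ge0$ solve $AX'+X'D=R$. The inverse of the Sylvester operator is nonnegative and has norm at most $1/(2a)$. Hence
$$|X'-X|\le\varepsilon X+\tau\|X\|_F\mathbf 1,\qquad\|X'\|_F\le2\|X\|_F.\tag{2.7}$$
For $\lambda=2bt_j\le2\kappa L$, the omitted part of the series satisfies
$$0\le\sum_{l>\lceil8\kappa L\rceil}\pi_l(\lambda)\widehat A^{\,l}\le e^{-8\kappa L-\lambda}\exp(e\lambda\widehat A).$$
Its norm is at most $e^{-8\kappa L+(e-1)\lambda}\le e^{-4\kappa L}$. The retained part lies between $0$ and $e^{-t_jA}$, so its norm is at most one. The same holds for $D$.

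We have $\sum_jw_j=L/a$ and $0\le R\le2bX'$. Cutting off the series therefore changes the quadrature sum by at most $4\kappa Le^{-4\kappa L}\|X'\|_F\le\tau\|X'\|_F$ in the Frobenius norm. With Theorem 2.2 this gives
$$|X'-UV^{\mathsf T}|\le\varepsilon X'+2\tau\|X'\|_F\mathbf 1.$$
Combining this with (2.7) proves the assertion. ∎

**Remark 2.4.** The dADDA iterates converge to $X$, so they eventually satisfy (2.6). For $C=0$ the condition is void, and Algorithm 1 solves the Sylvester equation directly. The diagonal entries of $\widehat A$ and $\widehat D$ lie in $[1/2,1]$, and Steps 2 and 3 only add and multiply nonnegative numbers, so they involve no cancellation. The algorithm uses $O(\kappa L)$ products with thin blocks and $O((m+n)(p+q)\rho)$ working storage. We do not claim that its running time is optimal.

## 3 Extremal Examples

We now show that the order of the bound in Theorem 2.3 cannot be improved. The examples are assembled from rescaled copies of a tridiagonal Z-matrix $T$ of order $N\ge2$, with eigenvalues
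$$\lambda_j=\lambda_0e^{j\theta},\qquad j=0,\dots,N-1.$$
Let $\chi(z)=\prod_j(z-\lambda_j)$, $\Pi=\prod_j|T_{j+1,j}|$ and $\varphi(t)=e_N^{\mathsf T}e^{-tT}e_1\ge0$. Cramer's rule gives
$$e_N^{\mathsf T}(zI-T)^{-1}e_1=\frac{(-1)^{N-1}\Pi}{\chi(z)},\qquad\int_0^\infty e^{-zt}\varphi(t)\,dt=\frac{\Pi}{\prod_j(z+\lambda_j)}.\tag{3.1}$$

**Example 3.1** (bidiagonal block). Let $T$ be lower bidiagonal, with diagonal entries $\lambda_0=1+\gamma^{-2}$ and subdiagonal entries $-1$. Here $\theta=0$ and $\Pi=1$. The numerical range of $T$ lies in the disk $|z-\lambda_0|\le1$, hence in the sector of slope $(\lambda_0^2-1)^{-1/2}\le\gamma$.

**Example 3.2** (symmetric block). Let $\gamma=1$, $\lambda_0=1$, $\theta=1/N$ and $\Sigma=\sum_j|\chi'(\lambda_j)|^{-1}$. Any distinct real numbers, together with any positive weights of sum one, are the eigenvalues and the squared first components of the unit eigenvectors of a Jacobi matrix [4]. Let $T$ be this matrix for the weights $1/(\Sigma|\chi'(\lambda_j)|)$, with its off-diagonal entries taken negative.

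Taking residues in (3.1), we find that the squared last components of the eigenvectors are $\Pi^2\Sigma/|\chi'(\lambda_j)|$. They sum to one, so $\Pi=1/\Sigma$. The eigenvalues are at least $1/N$ apart, and thus
$$\Sigma\le\sum_{j=0}^{N-1}\frac{N^{N-1}}{j!\,(N-1-j)!}=\frac{2^{N-1}N^N}{N!}\le(2e)^N.$$

In both examples $T$ is of type $(\gamma^{-2},3,\gamma)$, and
$$\lambda_j\ge1,\qquad0\le\theta\le1/N,\qquad\int_0^\infty\varphi(t)\,dt\ge e^{-3N/\gamma^2}.\tag{3.2}$$
The geometric spacing of the eigenvalues gives a product formula for the Mellin transform of $\varphi$.

**Lemma 3.1.** *In both examples, the function $F(\xi)=\big|\int_0^\infty t^{-1/2+\mathrm i\xi}\varphi(t)\,dt\big|^2$ satisfies $F(0)\ge e^{-6N/\gamma^2}/N$ and*
$$F(\xi)\le\frac{F(0)}{1+\xi^2/N}\quad(\xi\in\mathbb R),\qquad F(\xi)\ge F(0)e^{-3\xi^2/N}\quad(|\xi|\le N).$$

*Proof.* By (3.1), the probability density $\varphi/\int\varphi$ has mean $\sum_j\lambda_j^{-1}\le N$. The bound on $F(0)$ follows from Jensen's inequality and (3.2).

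Let $s=\frac12+\mathrm i\xi$. The integral defining $F$ equals $\Gamma(s)e_N^{\mathsf T}T^{-s}e_1$. By (3.1) and Cauchy's formula, $e_N^{\mathsf T}T^{-s}e_1$ is $(-1)^{N-1}\Pi$ times the divided difference of $\lambda^{-s}$ at the eigenvalues. Induction on the number of nodes shows that this divided difference is
$$\lambda_0^{-s-N+1}\prod_{j=0}^{N-2}\frac{e^{-(s+j)\theta}-1}{e^{(j+1)\theta}-1},$$
understood as a limit if $\theta=0$.

Put $u_j=\xi^2/(j+\frac12)^2$, $\alpha=\theta\xi/2$ and $\beta_j=\theta(j+\frac12)/2$. We use the identities
$$|\Gamma(s)|^2=\pi\prod_{j\ge0}(1+u_j)^{-1},\qquad|e^{-(s+j)\theta}-1|^2=4e^{-2\beta_j}(\sinh^2\beta_j+\sin^2\alpha).$$
They give
$$\frac{F(\xi)}{F(0)}=\prod_{j=0}^{N-2}\frac{1+\vartheta_ju_j}{1+u_j}\prod_{j\ge N-1}\frac1{1+u_j},\qquad\vartheta_j=\Big(\frac{\sin\alpha}{\alpha}\cdot\frac{\beta_j}{\sinh\beta_j}\Big)^2\le1.$$
Since $\xi^2/N\le\sum_{j\ge N-1}u_j\le2\xi^2/N$, the second product lies between $e^{-2\xi^2/N}$ and $(1+\xi^2/N)^{-1}$. This proves the upper bound.

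If $|\xi|\le N$, then $|\alpha|\le1/2$ and $\vartheta_j\ge e^{-\alpha^2-\beta_j^2}$. Concavity of the logarithm and the identity $u_j\beta_j^2=\alpha^2$ yield
$$\frac{1+\vartheta_ju_j}{1+u_j}\ge\vartheta_j^{\,u_j/(1+u_j)}\ge e^{-2\alpha^2}.$$
The first product is thus at least $e^{-\xi^2/(2N)}$, and the lower bound follows. ∎

**Theorem 3.1 (lower bound).** *Let $p\ge1$, $\gamma\ge1$, $\kappa\ge8\gamma^2$, $\varepsilon\le10^{-2}$ and $0<\tau\le\min\{\varepsilon,(p\rho)^{-10}\}$. There is an MARE with nonsingular $W$, with $\operatorname{rank}B=p$ and $q=1$, and with $A=D^{\mathsf T}$ bidiagonal of type $(\gamma^{-2},\kappa\gamma^{-2},\gamma)$, for which every real matrix $\widetilde X$ satisfying (1.2) has*
$$\operatorname{rank}\widetilde X\ge p\rho/400.$$
*If $\gamma=1$, one may instead take $A=D$ symmetric and tridiagonal.*

*Proof.* Set
$$N=\lceil\gamma^2L/30\rceil+1,\qquad\Delta=\frac{20}{\sqrt{N\ell}},\qquad K=1+\Big\lfloor\frac1\Delta\log\frac\kappa{3\gamma^2}\Big\rfloor.$$
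The assumptions imply $\gamma^2L/30\le N\le\gamma^2L$, $\ \ell\log(e\kappa/\gamma^2)\ge14$, and $\log(\kappa/(3\gamma^2))\ge0.31\log(e\kappa/\gamma^2)$. It follows that
$$\frac\rho{400}\le K\le\frac\rho7,\qquad\gamma\le\frac\rho{14},\qquad\sqrt{N/\ell}\le\frac\rho{14},\qquad\frac\pi\Delta\le N.\tag{3.3}$$

Take $T$ from Example 3.1, or from Example 3.2 for the symmetric case. Let $A_1$ be block diagonal with blocks $e^{j\Delta}T$ for $j=0,\dots,K-1$, and let $g$ be the vector with blocks $e^{j\Delta/2}e_1$. Define
$$A=D^{\mathsf T}=I_p\otimes A_1,\qquad B_l=B_r=I_p\otimes g.$$
Since $1\le e^{j\Delta}\le\kappa/(3\gamma^2)$, the matrix $A$ has the stated type.

For the moment let $C=0$. Then $X=\int_0^\infty e^{-tA}Be^{-tA^{\mathsf T}}dt$ is positive semidefinite, and $\|e^{-tT}\|\le e^{-t/\gamma^2}$ gives
$$\|X\|_F\le\operatorname{tr}X\le pK\gamma^2/2.\tag{3.4}$$
Let $G$ be the principal submatrix of $X$, of order $pK$, formed by the last index of every block. We shall show that $G$ remains nonsingular under every perturbation allowed by (1.2).

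We have $G=I_p\otimes G_1$, where $G_1$ is the Gram matrix of the functions $e^{j\Delta/2}\varphi(e^{j\Delta}t)$ in $L^2(0,\infty)$. Plancherel's theorem for the Mellin transform gives
$$c^*G_1c=\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\Big|\sum_jc_je^{-\mathrm ij\Delta\xi}\Big|^2\sum_{l\in\mathbb Z}F\Big(\xi+\frac{2\pi l}\Delta\Big)\,d\xi.$$
By Lemma 3.1 and (3.3), the term $l=0$ in the last sum is at least $F(0)e^{-3\pi^2\ell/400}\ge F(0)\varepsilon^{1/10}$. The whole sum is at most
$$F(0)\Big(1+2\sum_{l\ge1}\frac{N\Delta^2}{\pi^2(2l-1)^2}\Big)=F(0)\Big(1+\frac{100}\ell\Big).$$
By Parseval's identity, the extreme singular values of $G$ therefore satisfy
$$\sigma_{\min}(G)\ge\varepsilon^{1/10}\frac{F(0)}\Delta,\qquad\|G\|\le\Big(1+\frac{100}\ell\Big)\frac{F(0)}\Delta.$$
As $\varepsilon^{9/10}(1+100/\ell)<1/2$ for $\varepsilon\le10^{-2}$, we obtain $\varepsilon\|G\|<\sigma_{\min}(G)/2$.

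Next, $6N/\gamma^2\le L/5+12$ and $\varepsilon\ge\tau$, so Lemma 3.1 gives
$$\sigma_{\min}(G)\ge\frac{\tau^{3/10}}{20e^{12}}\sqrt{\ell/N}.$$
Together with (3.3), (3.4) and $\rho\ge14$, this shows that
$$\frac{2pK\tau\|X\|_F}{\sigma_{\min}(G)}\le20e^{12}(pK\gamma)^2\sqrt{N/\ell}\;\tau^{7/10}\le25(p\rho)^5\tau^{7/10}\le\frac{25}{(p\rho)^2}<1.$$
Adding the two estimates, we find
$$\varepsilon\|G\|+pK\tau\|X\|_F<\sigma_{\min}(G).\tag{3.5}$$

Now replace $C=0$ by the rank-one matrix $C=\eta\mathbf 1$. For small $\eta>0$, $W$ is still a nonsingular M-matrix. The minimal solution is nondecreasing in $\eta$, so it stays bounded as $\eta\downarrow0$, and by (2.5) it tends to the solution for $C=0$. Hence the strict inequality (3.5) holds for the new $X$ and its submatrix $G$ when $\eta$ is small enough.

If $\widetilde X$ satisfies (1.2), its corresponding submatrix obeys $|\widetilde G-G|\le\varepsilon G+\tau\|X\|_F\mathbf 1$. By (3.5), $\|\widetilde G-G\|<\sigma_{\min}(G)$, so $\widetilde G$ is nonsingular. Thus $\operatorname{rank}\widetilde X\ge pK\ge p\rho/400$. ∎

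**Remark 3.1.** Theorems 2.3 and 3.1 apply together, for instance, whenever $\kappa\ge8\gamma^2$, $\varepsilon\le\min\{10^{-2},1/(p\rho)\}$ and $\tau\le\varepsilon^{10}$. The numerical constants have not been optimized.

## 4 Conclusions

The dADDA [10] represents highly accurate solutions of large-scale MAREs by nonnegative factors whose width doubles at every step. We have determined how wide such factors need to be. For $q\le p$, and in the range of parameters common to Theorems 2.3 and 3.1, the worst-case rank is
$$\Theta\Big(p\,\gamma\sqrt{\log(1/\varepsilon)\log(1/\tau)}\,\log(e\kappa/\gamma^2)\Big),$$
with or without a sign constraint on the factors. The upper bound depends neither on the dimensions nor on the distance from the critical case, and a cancellation-free truncation attains it.

These results concern rank and storage. The truncation takes $O(\kappa\log(1/\tau))$ matrix products, and for $C\ne0$ it needs an accurate iterate as input. We have not shown that the intermediate doubling iterates can be held at the same rank.
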